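\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theo}{Theorem}
\newtheorem{obs}{Remark}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Limits of Pointwise Delay Feedback in Lyapunov Redesign and Sliding Mode Control of Linear Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyapunov redesign and sliding mode control of linear delay systems often start from a linear time-invariant feedback, or a linear sliding variable of relative degree one, made of pointwise delayed states. We prove limits of this step that persist when arbitrary gains and arbitrarily many sums of the plant delays are allowed. First, for $n$ states and any real delays $h_1<\dots<h_m$, such a design exists only if the uncontrollable eigenvalues of the undelayed part have real part at most $C_mn^2\ln(n+1)/h_1$. Hence, for every choice of delays, some stabilizable planar systems admit no such design. Second, let rationally independent delays be stretched by a common factor. We ask whether every plant that has stabilizing pointwise feedbacks for arbitrarily large factors is a limit of plants that are stabilizable independently of the delays. This holds if and only if the delays satisfy a subexponential Diophantine condition. Third, for planar single-input plants with one delay, we compute the exact existence threshold of a sliding manifold from the elliptic modular function.
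\end{abstract}

\section{Problem statement}
Consider the uncertain system
\begin{equation}
\label{ec:sys}
\dot x(t)=A_0x(t)+\sum_{j=1}^{m}A_jx(t-h_j)+B\left(u(t)+\delta(t,x_t)\right),
\end{equation}
with $x(t)\in\mathbb R^n$, $B\in\mathbb R^{n\times k}$ of rank $k$, known delays $0<h_1<\dots<h_m$, and a matched uncertainty $\delta$. Gomez, Cruz-Ancona and Fridman \cite{GCF} stabilize \eqref{ec:sys} with a continuous control signal by combining Lyapunov redesign (LR) with the super twisting algorithm (STA). Their first hypothesis is that a law $u=K_0x(t)+\sum_jK_jx(t-h_j)$ stabilizes the nominal plant. Their final controller also reads the state at the sums $h_i+h_j$. In their example the pair $(A_0,B)$ has an unstable uncontrollable eigenvalue. This raises the question of how much instability of that kind can be overcome when \emph{all} sums of the delays are available.

Put $h=(h_1,\dots,h_m)$, $A(z)=A_0+\sum_jA_jz_j$, $z(s)=(e^{-sh_1},\dots,e^{-sh_m})$ and $(\nabla_jx)(t)=x(t-h_j)$. A \emph{pointwise feedback} and a \emph{pointwise sliding variable} are, respectively,
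\begin{equation*}
u=K(\nabla)x,\qquad w=C(\nabla)x\quad\text{with }\det (C(0)B)\neq0,
\end{equation*}
where $K$ and $C$ are real $k\times n$ polynomial matrices in $m$ variables. Neither their degrees nor their coefficients are restricted. The nominal closed loop and the motion on $w=0$ have characteristic functions $p(s,z(s))$ and $q(s,z(s))$, where
\begin{equation}
\label{ec:char}
p(\lambda,z)=\det\left(\lambda I-A(z)-BK(z)\right),\qquad
q(\lambda,z)=\det\begin{pmatrix}\lambda I-A(z)&-B\\ C(z)&0\end{pmatrix}.
\end{equation}
We call the feedback \emph{stabilizing}, or the sliding variable \emph{stable}, if its characteristic function has no zeros in some half-plane $\re s>-\eta$, $\eta>0$. Our subject is the scope of the following requirement, which underlies LR as in \cite{GCF} and sliding mode designs as in \cite{GDR}.
\begin{assum}
\label{ass:pw}
System \eqref{ec:sys} has a stabilizing pointwise feedback or a stable pointwise sliding variable.
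\end{assum}

\textit{Distributed and dynamic feedback}. If distributed delays are allowed, the nominal plant is stabilizable exactly when
\begin{equation}
\label{ec:rank}
\rank\begin{pmatrix}sI-A(z(s))&B\end{pmatrix}=n,\qquad \re s\geq0,
\end{equation}
see \cite{Pandolfi,MO}. Distributed delays can be traded for dynamic compensators of sufficiently high order \cite{EK,KKT,Habets,Lu}. Static pointwise feedback is available under stronger algebraic conditions, such as controllability over the ring of polynomials in one delay \cite{Morse}.

\textit{Known obstructions}. Necessary conditions such as those in \cite{KNMM,Fueyo} concern a prescribed number of delayed terms. For an equation with \emph{fixed} coefficients, stability at long delays is governed by the spectra of the matrices obtained by freezing $z$ \cite{LWY,YWPT}. Neither kind of result decides Assumption \ref{ass:pw}, because the designer may increase both the gains and the number of terms as the delays grow.

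\textit{Contribution}. We prove spectral bounds that are uniform in the gains and in the number of terms, for delays that need not be commensurate.
\begin{itemize}
\item Theorem \ref{th:1} bounds the undelayed spectrum for \emph{every} delay vector. It shows that \eqref{ec:rank} does not imply Assumption \ref{ass:pw}, whatever the delays.
\item Theorem \ref{th:2} finds exactly the rationally independent delays for which pointwise stabilization at long delays reduces, in the limit, to delay-independent stabilization.
\item Theorem \ref{th:3} gives the exact threshold for sliding variables in planar single-input plants with one delay.
\end{itemize}
We are not aware of earlier published bounds with this uniformity. They are analogues of the theorems of Landau and Schottky on omitted values. Theorems of that type have been used for simultaneous stabilization \cite{Blondel} and for delayed feedback in discrete time \cite{DK}. Liouville-type delay ratios are known to affect the controllability of delay-differential behaviors \cite{GVZ}. Our proof averages plurisubharmonic functions along torus orbits, in the spirit of \cite{GS}, and isolates resonances by a pigeonhole argument of the kind used in \cite{GT}.

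Section \ref{sec:main} contains the theorems, Section \ref{sec:ex} treats the example of \cite{GCF}, and Section \ref{sec:conc} concludes. The main estimate is proved in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\mathbb D$ for the open unit disc, and $\mathbb P_\sigma=\{z:|z_j|\leq e^{-\sigma h_j}\ \forall j\}$. Exponentials, products and inequalities of vectors are componentwise, and $z^\alpha=\prod_jz_j^{\alpha_j}$.

\section{Limits of pointwise designs}
\label{sec:main}

We say that $h$ is \emph{subexponentially Diophantine} if for every $\eta>0$ there is $c_\eta>0$ such that
\begin{equation}
\label{ec:D}
|l\cdot h|\geq c_\eta e^{-\eta|l|}\qquad\text{for all }l\in\mathbb Z^m\setminus\{0\}.
\end{equation}
This always holds for $m=1$, and it holds for almost every $h$ when $m\geq2$. The first theorem does not need it.

\begin{theo}
\label{th:1}
For each $m$ there is a constant $C_m$ such that, for all $n$ and all delays $0<h_1<\dots<h_m$, the bound
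\begin{equation}
\label{ec:bound}
h_1\re\lambda\leq C_m\,n^2\ln(n+1)
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item $\lambda$ is an eigenvalue of $G(0)$, where $G$ is an $n\times n$ polynomial matrix and $\dot x=G(\nabla)x$ is exponentially stable;
\item $\lambda$ is an uncontrollable eigenvalue of $(A_0,B)$ and Assumption \ref{ass:pw} holds.
\end{enumerate}
\end{theo}
\begin{IEEEproof}
Case 1 is Proposition \ref{prop}(a) in the Appendix, applied to $\det(\lambda I-G(z))$. It gives case 2 for feedbacks, since an uncontrollable eigenvalue belongs to the spectrum of $A_0+BK(0)$.

For a stable sliding variable, write $q=q_0(z)\lambda^{n-k}+q_1(\lambda,z)$, where $q_0=\det(C(z)B)$ and $q_1$ has lower degree in $\lambda$. We claim that $q_0(z(s))$ is bounded away from zero on each half-plane $\re s\geq\sigma>0$.

Let $\theta$ lie in the closure of $z(i\mathbb R)$. By recurrence, there are $y_j\to\infty$ with $z(iy_j)\to\theta$. Then
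$$(iy_j)^{k-n}\,q\big(s+iy_j,z(s+iy_j)\big)\to q_0(\theta z(s))$$
locally uniformly. As $q_0(0)\neq0$, Hurwitz's theorem shows that the limit has no zeros in $\re s>0$. Compactness in $\theta$, together with $q_0(0)\ne 0$, proves the claim.

By Lemma \ref{lem:dir}, there is a holomorphic function $g$ on $\mathbb D^m$ with $g(z(s))=1/q_0(z(s))$. Proposition \ref{prop}(a) then applies to $\lambda^{n-k}+g(z)q_1(\lambda,z)$. At $z=0$ this polynomial is $q(\lambda,0)/q_0(0)$, which vanishes at the uncontrollable eigenvalues of $(A_0,B)$.
\end{IEEEproof}

\begin{obs}
For any delays and any real $a$, the plant $\dot y=ay+\sum_jv(t-h_j)$, $\dot v=u+\delta$ satisfies \eqref{ec:rank} for all $s\in\mathbb C$. It violates Assumption \ref{ass:pw} once $ah_1>4C_m\ln3$. A pointwise compensator with $\ell$ integrators is a static feedback for an augmented plant, so it obeys \eqref{ec:bound} with $n+\ell$ in place of $n$. Additional delay lines are covered by listing them among the $h_j$, with $A_j=0$.
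\end{obs}

Now replace $h$ by $\tau h$ and let $\tau$ grow. We call the plant \emph{stabilizable independently of the delays} if, for some real polynomial $K$, the matrix $A(z)+BK(z)$ is Hurwitz on the closed unit polydisc. This single gain then stabilizes the plant for all delays.

\begin{theo}
\label{th:2}
Let $h_1,\dots,h_m$ be rationally independent. The following statements are equivalent.
\begin{enumerate}
\item $h$ satisfies \eqref{ec:D}.
\item For every $n$ and $\varepsilon\in(0,1)$ there is $\tau_0$ with this property. If $G$ is any $n\times n$ polynomial matrix and $\dot x=G(\nabla)x$ is exponentially stable with delays $\tau h$ for some $\tau\geq\tau_0$, then $G(z)-\varepsilon I$ is Hurwitz whenever $\max_j|z_j|\leq1-\varepsilon$.
\item Every plant that has stabilizing pointwise feedbacks for arbitrarily large $\tau$ is a limit of plants, with the same $B$, that are stabilizable independently of the delays. The feedbacks may depend on $\tau$.
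\end{enumerate}
\end{theo}
\begin{IEEEproof}
Under statement 1, Proposition \ref{prop}(b) bounds $\tau h_1\re\lambda$, for all eigenvalues $\lambda$ of the matrices $G(z)$ in statement 2, by a constant depending only on $n$, $h$ and $\varepsilon$. This gives statement 2.

Under statement 2, let $K$ be stabilizing for some $\tau\geq\tau_0$. Then $K((1-\varepsilon)z)$ stabilizes $A((1-\varepsilon)z)-\varepsilon I$ independently of the delays. Letting $\varepsilon\to0$ gives statement 3.

Suppose finally that statement 1 fails. Then $|l\cdot h|\leq e^{-\eta|l|}$ for some $\eta>0$ and infinitely many $l$. Choose $r\in(e^{-\eta/(2m)},1)^m$ such that $|l\cdot\ln r|\geq c_0|l|^{-m-1}$ for some $c_0>0$ and all $l\neq0$. Almost every $r$ qualifies. Write $l=l_+-l_-$ in positive and negative parts. The mean value theorem gives $|r^{l_+}-r^{l_-}|\geq e^{-\eta|l|/2}|l\cdot\ln r|$, hence
\begin{equation}
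\label{ec:inf}
\inf_{l\neq0}\frac{|l\cdot h|}{|r^{l_+}-r^{l_-}|}=0.
\end{equation}
Consider the plant with $m$ inputs
\begin{equation}
\label{ec:liou}
\dot y(t)=y(t)+\sum_{j=1}^m\big(v_j(t-\tau h_j)-r_jv_j(t)\big),\qquad\dot v=u.
\end{equation}
Given $\tau$, choose $l$ for which the ratio in \eqref{ec:inf} is at most $1/(2\tau)$, and put
$$\Lambda(z)=-1+2\,\frac{z^{l_+}-z^{l_-}}{r^{l_+}-r^{l_-}}.$$
Since $\Lambda(r)=1$, we can write $\Lambda=1+\sum_j(z_j-r_j)c_j(z)$ with real polynomials $c_j$. Let $w=v-c(\nabla)y$. The law that imposes $\dot w=-w$ is a pointwise feedback, and its characteristic function is $(s+1)^m\big(s-\Lambda(z(\tau s))\big)$. For $\re s\geq0$,
$$|\Lambda(z(\tau s))+1|\leq\frac{2\tau|s|\,|l\cdot h|}{|r^{l_+}-r^{l_-}|}\leq|s|<|s+1|.$$
Thus \eqref{ec:liou} has a stabilizing pointwise feedback for every $\tau$.

In any nearby plant with the same $B$, the $m$ affine functions of $z$ that multiply $v$ in the first equation have a common zero $z_*\in\mathbb D^m$ near $r$. So $A(z_*)+BK(z_*)$ has an eigenvalue near $1$ for every $K$. Hence statement 3 fails.
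\end{IEEEproof}

\begin{obs}
Fix $r$ as above and let $m\geq2$. Condition \eqref{ec:inf} holds on a dense $G_\delta$ set of vectors $h$, and for these the plant \eqref{ec:liou} has a stabilizing pointwise feedback at every scale. For almost every $h$, the same plant has none at large scales. Note also that the implications $1\Rightarrow2\Rightarrow3$ hold for polynomial $A(z)$. With $m=1$ they cover all plants with commensurate delays.
\end{obs}

Exact constants are available when the sliding dynamics are scalar. In suitable coordinates, a plant with $n=2$, $k=1$ and one delay $h$ has $B=(0,1)^T$, $x=(y,v)^T$ and first equation
\begin{equation}
\label{ec:planar}
\dot y=a(\nabla)y+b(\nabla)v,
\end{equation}
with real affine $a$ and $b$. If $b$ has no zero in $\overline{\mathbb D}$, a polynomial approximation $c$ of $-(1+a)/b$ makes $w=v-c(\nabla)y$ stable for all $h$. To treat a zero in $\mathbb D$, we use the modular function
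\begin{equation*}
\mathcal M(z)=16z\prod_{j\geq1}\left(\frac{1+z^{2j}}{1+z^{2j-1}}\right)^8,\qquad z\in\mathbb D.
\end{equation*}
It omits the value $1$, vanishes only at $0$, and increases on $(-1,1)$. By a classical theorem \cite{Nehari}, every holomorphic function on $\mathbb D$ that omits $1$ and vanishes exactly at $0$ equals $\mathcal M\circ\psi$, with $\psi$ holomorphic and $|\psi(z)|\leq|z|$.

\begin{theo}
\label{th:3}
In \eqref{ec:planar}, let $b\not\equiv0$ vanish at $z_0\in(-1,1)$. A stable pointwise sliding variable exists if and only if
\begin{equation}
\label{ec:mod}
h\,a(z_0)<\ln\frac{\mathcal M(z_0)}{z_0},
\end{equation}
where the right-hand side is $\ln16$ for $z_0=0$. In that case it can be taken as $w=v-c(\nabla)y$.
\end{theo}
\begin{IEEEproof}
Let $w=c_1(\nabla)y+c_2(\nabla)v$ have no characteristic roots in $\re s>-\eta$. The Hurwitz argument in the proof of Theorem \ref{th:1} shows that $c_2\neq0$ on $|z|<e^{\eta h}$. On this disc put $\Lambda=a-bc_1/c_2$ and $\phi(z)=ze^{h\Lambda(z)}$.

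If $\phi(z)=1$, then $s=\Lambda(z)$ satisfies $e^{-sh}=z$, so it is a characteristic root with $\re s>-\eta$. Therefore $\phi$ omits $1$, and $\phi=\mathcal M\circ\psi$ with $|\psi(z)|\leq e^{-\eta h}|z|$. On the real axis $\psi(z)/z$ is real and nonzero, and it is positive at $0$. Since $\Lambda(z_0)=a(z_0)$, we obtain
\begin{equation}
\label{ec:rho}
e^{ha(z_0)}=\mathcal M(\varrho z_0)/z_0\quad\text{for some }\varrho\in(0,1).
\end{equation}
By monotonicity of $\mathcal M$, this is equivalent to \eqref{ec:mod}.

Conversely, take $\varrho$ from \eqref{ec:rho}. The function
\begin{equation}
\label{ec:c}
c(z)=\frac1{b(z)}\left(\frac1h\ln\frac{\mathcal M(\varrho z)}{z}-a(z)\right)
\end{equation}
is holomorphic on $|z|<1/\varrho$ and has real Taylor coefficients. It satisfies $ze^{h(a+bc)}\neq1$ on $\overline{\mathbb D}$, and so do its Taylor polynomials of high degree. For these, the retarded equation $\dot y=(a+bc)(\nabla)y$ has no characteristic roots in $\re s\geq0$.
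\end{IEEEproof}

For these plants, the design proceeds in three steps:
\begin{enumerate}
\item Check \eqref{ec:mod} and solve \eqref{ec:rho} for $\varrho$.
\item Truncate the Taylor series of \eqref{ec:c} so that $ze^{h(a+bc)}\neq1$ on $\overline{\mathbb D}$.
\item Set $w=v-c(\nabla)y$, cancel the known terms of $\dot w$, and apply the STA as in \cite{GCF}, under the bounds on $\delta$ required there.
\end{enumerate}

\section{Example}
\label{sec:ex}
\begin{example}
The plant studied in \cite{GDR,GCF} has one delay and
$$A_0=\begin{pmatrix}2&0\\1.75&0.25\end{pmatrix},\quad A_1=\begin{pmatrix}-1&0\\-0.1&-0.25\end{pmatrix},\quad B=\begin{pmatrix}1\\1\end{pmatrix}.$$
The redesign in \cite{GCF} is carried out for $h=2$. With $y=x_1-x_2$ and $v=-0.9x_1+0.25x_2$,
$$\dot y(t)=\tfrac14y(t)+v(t-h),$$
and $u$ enters $\dot v$ with coefficient $-0.65$. Condition \eqref{ec:rank} holds for all $h$.

By Hayes' criterion \cite{Hayes}, a stable delay-free linear sliding variable exists exactly when $h<4$. By Theorem \ref{th:3}, a stable pointwise sliding variable exists exactly when
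$$h<4\ln16\approx11.09 .$$
In this range, with $\varrho=e^{h/4}/16$, one may take a sufficiently long truncation of
$$w(t)=v(t)+\frac1h\left(8\varrho\,y(t)-12\varrho^2y(t-h)+\frac{32}{3}\varrho^3y(t-2h)-6\varrho^4y(t-3h)+\cdots\right).$$
By Theorem \ref{th:1}, stabilizing pointwise feedbacks also cease to exist beyond a finite delay. No choice of Lyapunov-Krasovskii functional can remove these limits.
\end{example}

\section{Conclusions}
\label{sec:conc}
Requiring a linear pointwise nominal law or sliding variable excludes some stabilizable plants for every choice of delays, regardless of gains and memory length. For subexponentially Diophantine delays, pointwise stabilization at large scales is, up to closure, no more powerful than delay-independent stabilization. For the other rationally independent delays this reduction fails. These results do not restrict nonlinear, time-varying or distributed-delay nominal laws. The dependence on $n$ in \eqref{ec:bound} is not claimed to be optimal.

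\appendix

\begin{propo}
\label{prop}
Let $p(\lambda,z)$ be monic of degree $n\geq1$ in $\lambda$, with complex coefficients holomorphic on $\mathbb D^m$. Suppose that $p(s,z(s))\neq0$ for $\re s>0$.
\begin{enumerate}
\item[(a)] Every root of $p(\cdot,0)$ satisfies \eqref{ec:bound}.
\item[(b)] If $h$ satisfies \eqref{ec:D} and $\max_j|z_j|\leq1-\varepsilon$, every root of $p(\cdot,z)$ satisfies $h_1\re\lambda\leq C(n,h/h_1,\varepsilon)$.
\end{enumerate}
\end{propo}

Rescaling time, we assume $h_1=1$. The proof starts on a disc of values of $\lambda$ that is large compared with the coefficients of $p$. It then shrinks this disc repeatedly, renormalizing each time, until the radius no longer depends on $p$. Below, $C$ and $c$ denote positive constants that depend only on $m$.

\subsection*{Two lemmas}

Let $\omega\in(0,\infty)^m$ and let $g(\zeta)$ be a power series converging near $0\in\mathbb C^m$. Collecting equal exponents gives $g(e^{-s\omega})=\sum_\mu g_\mu e^{-\mu s}$ for large $\re s$. For each exponent $\mu$, choose a multi-index $\alpha(\mu)$ with $\alpha(\mu)\cdot\omega=\mu$, and put $g^\flat(\zeta)=\sum_\mu g_\mu\zeta^{\alpha(\mu)}$.

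\begin{lemma}
\label{lem:dir}
Suppose that $g(e^{-s\omega})$ extends to a holomorphic function $\hat g$ on $\re s>\sigma$.
\begin{enumerate}
\item If $\hat g$ is bounded, then $\sum_\mu|g_\mu|^2e^{-2\mu\sigma}\leq\sup|\hat g|^2$.
\item If $\re\hat g$ is bounded and nonpositive, then $|g_\mu|e^{-\mu\sigma}\leq2|\re g_0|$ for $\mu>0$.
\end{enumerate}
In both cases $g^\flat$ converges for $|\zeta_j|<e^{-\sigma\omega_j}$, and $g^\flat(e^{-s\omega})=\hat g(s)$.
\end{lemma}
\begin{IEEEproof}
In both cases $\hat g$ is bounded on smaller half-planes. In case 2 this follows from the gradient bound for harmonic functions. By Cauchy's theorem, the mean of $\hat g(s)e^{\mu s}$ along a vertical line does not depend on the line. It equals $g_\mu$ if $\mu$ is an exponent, and $0$ otherwise. Bessel's inequality gives the first estimate. For $\mu>0$, the mean over $y$ of $2\re\hat g(\sigma'+iy)\,e^{i\mu y}$ is $g_\mu e^{-\mu\sigma'}$, which gives the second. Convergence follows by comparison with a geometric series.
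\end{IEEEproof}

Fix a polynomial $p_0$ of degree $n$. A \emph{model of size $R\geq3$ and level $\sigma>0$} is a function $F$, continuous on $\{|\lambda|\leq R\}\times\mathbb P_\sigma$ and holomorphic inside, such that:
\begin{itemize}
\item $|F|\leq1$ everywhere, and $|F|\geq1/R$ when $|\lambda|=R$;
\item $F_0:=F(\cdot,0)$ is a constant multiple of $p_0$;
\item $F(s,z(s))\neq0$ for $|s|\leq R$, $\re s\geq\sigma$.
\end{itemize}
Put $M=3n\ln R$. If $|\lambda|\leq R$ and $\lambda$ is at distance at least $1$ from the roots of $p_0$, comparing linear factors gives
\begin{equation}
\label{ec:low}
|F_0(\lambda)|\geq|F_0(R)|(1+2R)^{-n}\geq e^{-M}.
\end{equation}
The Schwarz lemma gives, for $|\lambda|\le R$ and $t\geq0$,
\begin{equation}
\label{ec:schw}
|F(\lambda,z)-F_0(\lambda)|\leq2e^{-t},\qquad z\in e^{-t}\mathbb P_\sigma .
\end{equation}

\begin{lemma}
\label{lem:desc}
There are $\kappa\leq Cn$ and $Q_*\leq Cn^3$, depending only on $n$ and $m$, with this property. A model of size $R=Q^\kappa$, $Q\geq Q_*$, and level $\sigma\leq1$ yields a model of size $R'\in[Q,\sqrt R]$ and level $\sigma+24/Q$.
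\end{lemma}
\begin{IEEEproof}
Set
$$\gamma=(m+2)(4m+16),\quad b=8n+13,\quad\kappa=2b(m+1)\gamma^{m+1},\quad d=1/Q,\quad\sigma_j=\sigma+4jd.$$
Take $Q_*=Cn^3$ with $C$ large. Then $M\leq Q/10$, and $Q$ exceeds any prescribed constant depending on $m$.

\emph{Step 1: Resonances.} For $0\leq j\leq m+1$ let $\nu_j=Q^{\gamma^j}$. Put $N=\nu_{m+1}$ and $T_j=N^{b(m+1-j)}$, so that $T_0=\sqrt R$. The subspaces
$$\Gamma_j=\operatorname{span}_{\mathbb R}\{l\in\mathbb Z^m:\ |l|\leq\nu_j,\ |l\cdot h|\leq1/T_j\}$$
increase with $j$, so $\Gamma_j=\Gamma_{j+1}=:\Gamma$ for some $j\leq m$. For this $j$ put
$$\nu=\nu_j,\qquad\epsilon=\nu^{-4m-16},\qquad\nu'=\nu_{j+1}=\epsilon^{-m-2}\leq N,\qquad T=T_{j+1}.$$
Write $h=\tilde h+h^\circ$ with $\tilde h\in E:=\Gamma^\perp$ and $h^\circ\in\Gamma$. Choose a basis of $\Gamma$ among the vectors defining $\Gamma_j$. Its Gram determinant is at least $1$, so
$$|h^\circ|\leq C\nu^{m}/T_j\leq N^{1-b}/T.$$
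In particular, all entries of $\tilde h$ are at least $1/2$.

The torus $\mathbb T=E/2\pi(E\cap\mathbb Z^m)$ has volume at most $C\nu^m$, because $E\cap\mathbb Z^m$ and $\Gamma\cap\mathbb Z^m$ have equal covolumes. Its frequencies $\omega$ are the orthogonal projections of $\mathbb Z^m$ onto $E$. Reducing modulo the chosen basis, each $\omega$ is the projection of some $l$ with $|l|\leq|\omega|+m\nu$. Consequently,
\begin{equation}
\label{ec:freq}
\#\{\omega:|\omega|\leq t\}\leq Ct^m\quad(t\geq\nu),\qquad|\omega\cdot\tilde h|\geq\frac1{2T}\quad(0<|\omega|\leq\nu'/2).
\end{equation}
For the second bound, note that $l\notin\Gamma_{j+1}$ and $|l|\leq\nu'$. Hence $|l\cdot h|>1/T$, while $|l\cdot h^\circ|\leq1/(2T)$.

The ring $TN^3\leq|\lambda|\leq TN^{b-2}$ contains $n+1$ disjoint open annuli of the form $R'N^{-4}<|\lambda|<R'N^4$. Fix one that contains no root of $p_0$. This defines $R'\in[Q,\sqrt R]$. Write $\mathcal A_j=\{R'N^{-j}\leq|\lambda|\leq R'N^j\}$, and note that \eqref{ec:low} holds on $\mathcal A_3$.

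\emph{Step 2: Freezing the slow variable.} If $|\lambda|\leq TN^{b-2}$, then $|\lambda h^\circ|\leq1/N$. For such $\lambda$, the functions
$$\Phi(\lambda,\xi)=F(\lambda,e^{-\xi-\lambda h^\circ}),\qquad f(\lambda,s)=\Phi(\lambda,s\tilde h)$$
are holomorphic and bounded by $1$ for $\xi\in E+iE$, $\re\xi\geq\sigma_1\tilde h$, and for $\re s\geq\sigma_1$. Moreover $f(s,s)=F(s,z(s))\neq0$. For $\lambda\in\mathcal A_3$ define
$$U(\lambda,\xi)=\ln\left|\frac{\Phi(\lambda,\xi)}{F_0(\lambda)}\right|\leq M,\qquad J(\lambda,\eta)=\int_{\mathbb T}U(\lambda,\eta+i\theta)\,d\theta,$$
with $d\theta$ of total mass one. The function $U$ is plurisubharmonic, so $J$ is subharmonic in $\lambda$ and convex in $\eta$. Being bounded above, $J$ is nonincreasing along nonnegative directions of $E$. It tends to $0$ along $\tilde h$. Thus $0\leq J\leq M$ and $\int_{\mathbb T}|U|\,d\theta\leq2M$. We abbreviate $J(\lambda)=J(\lambda,\sigma_2\tilde h)$.

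By \eqref{ec:low} and \eqref{ec:schw},
\begin{equation}
\label{ec:far}
|U(\lambda,s\tilde h)|\leq1/N\qquad(\lambda\in\mathcal A_3,\ \re s\geq Q).
\end{equation}
Let $W=TN$, let $Y$ be real with $iY\in\mathcal A_2$, and let $|y|\leq W$. The function $-\ln|f(s,s)|$ is nonnegative and harmonic on the disc of radius $Q$ about $\sigma_1+Q+i(Y+y)$. At the center it is at most $M+1$. Harnack's inequality and \eqref{ec:far} give
\begin{equation}
\label{ec:harn}
|f(s,s)|\geq e^{-Q^3}\qquad\text{for }s=t+i(Y+y),\quad\sigma_2\leq t\leq2Q.
\end{equation}
Let $\psi$ be a fixed smooth probability density rescaled to $[-W,W]$, and put
$$I(t)=\int\psi(y)\,U(s,s\tilde h)\big|_{s=t+i(Y+y)}\,dy.$$
Since $U(s,s\tilde h)$ is harmonic, two integrations by parts give $|I''|\leq CQ^3/W^2$ on $[\sigma_2,2Q]$. Also $|I(Q)|,|I(2Q)|\leq1/N$. Hence
\begin{equation}
\label{ec:I}
|I(\sigma_2)|\leq3/N+CQ^5/W^2\leq C\epsilon.
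\end{equation}

\emph{Step 3: From the orbit to the torus.} The orbit may pass very close to the zeros of $\Phi$, so we smooth $U$ before averaging. Let $\rho=TN^2$, and give $\mathbb C\times(E+iE)$ the norm $(|\lambda|^2/\rho^2+|\xi|^2/\epsilon^2)^{1/2}$. Let $U_1$ be the convolution of $U$ with a fixed smooth radial probability density supported between the radii $1/2$ and $1$. Define $U_4$ by dilating this density by $4$.

Fix $s=\sigma_2+i(Y+y)$, and let $S(t)$ be the mean of $U$ over the sphere of radius $t$ about $(s,s\tilde h)$. It is nondecreasing and convex in $\ln t$. By \eqref{ec:harn} and the Schwarz lemma, $\Phi$ has no zeros at distance less than $e^{-Q^3}$ from the center, so $S$ is constant up to that radius. Convexity gives $S(1)-S(0)\leq Q^3(S(2)-S(1))/\ln2$. Since $U_1\leq S(1)$ and $U_4\geq S(2)$,
\begin{equation}
\label{ec:anti}
U_1\leq U+2Q^3(U_4-U_1)\qquad\text{at }(s,s\tilde h).
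\end{equation}

For $j=1,4$, expand $U_j(\lambda,\sigma_2\tilde h+i\theta)$ in a Fourier series on $\mathbb T$. Differentiating the kernel shows that its coefficients satisfy
$$|\hat U_j(\lambda,\omega)|+\rho|\nabla_\lambda\hat U_j(\lambda,\omega)|\leq CM(1+\epsilon|\omega|)^{-m-1}.$$
By \eqref{ec:freq}, the $\psi$-average of $U_j(s,s\tilde h)$ differs from $\hat U_j(iY,0)$ by at most
$$CM\left(\epsilon^{-m}\frac W\rho+\epsilon^{-m}\frac TW+\frac{\epsilon^{-m-1}}{\nu'}\right)\leq CM\epsilon.$$
The three terms come from freezing $\lambda$ at $iY$, from the frequencies $0<|\omega|\leq\nu'/2$, and from the higher frequencies.

By convexity, $J(\lambda,\cdot)$ is $(M/d)$-Lipschitz within distance $d$ of $\sigma_2\tilde h$. Hence $|\hat U_j(\lambda,0)-J_j(\lambda)|\leq CQ^2\epsilon$, where $J_j$ is the convolution of $J(\lambda)$ with the $\lambda$-marginal of the corresponding kernel. Averaging \eqref{ec:anti} and using \eqref{ec:I}, we get
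$$J_1(iY)\leq2Q^3(J_4-J_1)(iY)+CQ^5\epsilon.$$
The marginals are radial, so $(J_4-J_1)(iY)$ is at most $C$ times the Riesz mass of $J$ in $|\lambda-iY|\leq4\rho$. The circular means of $J$ lie in $[0,M]$ and are convex in $\ln|\lambda|$. So the total mass within distance $4\rho$ of $\mathcal A_2$ is at most $CM$. Fubini's theorem now gives
\begin{equation}
\label{ec:axis}
\int_{iY\in\mathcal A_2}J_1(iY)\frac{dY}{|Y|}\leq CQ^3M\frac{\rho}{R'N^{-2}}+CQ^5\epsilon\ln N\leq Q^6\epsilon.
\end{equation}

\emph{Step 4: From the axis to an annulus.} On $\mathcal A_2$ the function $J_1$ is smooth and subharmonic, and $0\leq J\leq J_1\leq M$. For $|t|\leq2\ln N$ let
$$X(t)=\int_0^{2\pi}J_1(R'e^{t+i\vartheta})\,|\cos\vartheta|\,d\vartheta\leq4M.$$
Subharmonicity and integration by parts in $\vartheta$ give
$$-X''+X\leq2J_1(iR'e^t)+2J_1(-iR'e^t).$$
The Dirichlet Green function of $-d^2/dt^2+1$ is at most $1/2$. By \eqref{ec:axis},
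$$X(t)\leq Q^6\epsilon+4M\frac{\cosh t}{\cosh(2\ln N)}\leq2Q^6\epsilon\qquad(|t|\leq1+\ln N).$$
Treating separately the angles with $|\cos\vartheta|\leq\sqrt\epsilon$, we find $\int J_1\,d\vartheta\leq CQ^6\sqrt\epsilon$ for these $t$. The sub-mean value inequality on unit discs in $(t,\vartheta)$ yields
\begin{equation}
\label{ec:small}
J(\lambda)\leq Q^7\sqrt\epsilon\leq\nu^{-2m-1},\qquad\lambda\in\mathcal A_1.
\end{equation}

\emph{Step 5: Absence of zeros.} We claim that $f(\lambda,s)\neq0$ for $\lambda\in\mathcal A_1$ and $\re s\geq\sigma_3$. Suppose that $f(\lambda,s_0)=0$ at such a point, and let $r=\dim E$.

We use Lelong's bound \cite{LG}: if a nonzero holomorphic function vanishes at the center of a ball of radius $d$ in $\mathbb C^r$, the Laplacian of the logarithm of its modulus has mass at least $cd^{2r-2}$ in that ball. Here the Euclidean ball about $s_0\tilde h$ embeds in $E\times\mathbb T$.

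Test the Laplacian of $U(\lambda,\cdot)$ on $E\times\mathbb T$ against a cutoff function of $\eta$ that equals $1$ within distance $d$ of $(\re s_0)\tilde h$ and vanishes beyond $2d$. On its support $\eta\geq\sigma_2\tilde h$, so $0\leq J(\lambda,\eta)\leq J(\lambda)$. Therefore
$$cd^{2r-2}\leq C\nu^md^{r-2}J(\lambda).$$
This gives $J(\lambda)\geq c\nu^{-2m}$, which contradicts \eqref{ec:small} for large $Q$.

\emph{Step 6: The new model.} By Step 5, \eqref{ec:far} and Harnack's inequality in $s$,
$$-Q^3\leq\ln|f(\lambda,s)|\leq0\qquad(\lambda\in\mathcal A_1,\ \re s\geq\sigma_4).$$
This function is harmonic in $\lambda$ on $\mathcal A_1$, so its oscillation on the middle circle $|\lambda|=R'$ is at most $CQ^3/N$. Thus $\hat g(\lambda,s)=f(\lambda,s)/f(R',s)$ satisfies $\big|\ln|\hat g|\big|\leq CQ^3/N$ on that circle. By the maximum principle, $|\hat g|\leq2$ for $|\lambda|\leq R'$.

Apply Lemma \ref{lem:dir}, with frequency vector $\tilde h$, to
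$$g(\lambda,\zeta)=F(\lambda,\zeta e^{-\lambda h^\circ})\big/F(R',\zeta e^{-R'h^\circ}).$$
Since $\sum_\alpha e^{-4d\alpha\cdot\tilde h}\leq Q^m$, the series $g^\flat$ converges uniformly for $|\lambda|\leq R'$, $|\zeta_j|\leq e^{-\sigma_5\tilde h_j}$, and $|g^\flat|\leq2Q^m$ there.

For $|\lambda|=R'$, both $|g_0|$ and $\sup_s|\hat g|$ are within $CQ^3/N$ of $1$. Part 1 of the lemma then gives $|g_\mu|e^{-\mu\sigma_4}\leq C(Q^3/N)^{1/2}$ for $\mu>0$. Hence $|g^\flat|\geq1/2$ for such $\lambda$. Define
$$F'(\lambda,z)=g^\flat(\lambda,ze^{\lambda h^\circ})/(2Q^m),\qquad|\lambda|\leq R',\quad z\in\mathbb P_{\sigma_6}.$$
Then $|F'|\leq1$, and $|F'|\geq1/(4Q^m)\geq1/R'$ on $|\lambda|=R'$. Also $F'(\cdot,0)$ is a constant multiple of $F_0$, and
$$F'(s,z(s))=\frac{F(s,z(s))}{2Q^mf(R',s)}\neq0.$$
So $F'$ is a model of size $R'$ and level $\sigma_6=\sigma+24/Q$.
\end{IEEEproof}

\subsection*{Proof of Proposition \ref{prop}}
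Let $p_0=p(\cdot,0)$ and $Q_0\geq\max(Q_*,49)$. For all large $R$, the function $p/(2R)^n$ is a model of size $R$ and level $1/Q_0$. Apply Lemma \ref{lem:desc} as long as the size is at least $Q_0^\kappa$. The parameter $Q$ is at least halved at each step. We therefore end with a model $F_*$ such that
\begin{equation}
\label{ec:final}
\text{its size }R_*\text{ lies in }[Q_0,Q_0^\kappa),\qquad\text{its level is at most }49/Q_0.
\end{equation}
The same applies to each shifted polynomial $p(\lambda+iY,ze^{-iYh})$, $Y\in\mathbb R$.

\emph{Part (a).} After a shift, let a rightmost root of $p_0$ be the real number $a$. We may assume $a\geq4$. Take $Q_0=\max(Q_*,49,2a)$ and $M=3n\ln R_*$.

The function $\phi(s)=-\ln|F_*(s,z(s))|$ is nonnegative and harmonic on $|s-a|<a-1$. By \eqref{ec:schw}, $\phi(a)\geq a-2$. If $a\geq M+2$, then \eqref{ec:low} and \eqref{ec:schw} give $\phi(a+1)\leq M+1$, and Harnack's inequality gives $\phi(a)\leq2M+2$. In either case,
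$$a\leq2M+4\leq Cn^2\ln\max(Cn^3,2a),$$
which implies \eqref{ec:bound}.

\emph{Part (b).} Choose $y\in(0,1)$ such that $\mathbb P_{3y}$ contains the given polydisc. Take $Q_0\geq49/y$, so that all levels are at most $y$. We show that one step $F\mapsto F'$ of Lemma \ref{lem:desc} nearly preserves zeros.

Let $L(\zeta)=\log F(R',\zeta e^{-R'h^\circ})$ near $\zeta=0$. By Step 6 and \eqref{ec:low}, part 2 of Lemma \ref{lem:dir} applies to $L$, with $|\re L_0|\leq M$. Hence
$$\Pi(\lambda,z)=\exp\big(-L^\flat(ze^{\lambda h^\circ})\big)/(2Q^m)$$
satisfies $|\Pi|\leq R^{\beta}$ on $\{|\lambda|\leq R'\}\times\mathbb P_{2y}$, where $\beta=6n(1-e^{-y})^{-m}$.

The operation $\flat$ changes the coefficient of $\zeta^\alpha$ only if $\alpha\cdot\tilde h=\alpha'\cdot\tilde h$ for some multi-index $\alpha'\neq\alpha$. In that case $l=\alpha-\alpha'$ satisfies $|l\cdot h|\leq|l|/Q$, and $|l|/|\alpha|$ is bounded in terms of $h$. By \eqref{ec:D}, this forces
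$$|\alpha|\geq y^{-1}(2\beta+2)\ln R,$$
provided that $Q_0$ is large in terms of $n$, $h$ and $y$.

Without the operation $\flat$, the power series of $F'$ and $\Pi F$ would coincide. So $F'-\Pi F$ vanishes at $z=0$ at least to the order just displayed. It is bounded by $2R^\beta$ on $\mathbb P_{2y}$, and the Schwarz lemma gives
$$|F'-\Pi F|\leq2R^{-\beta-2}\qquad\text{on }\{|\lambda|\leq R'\}\times\mathbb P_{3y}.$$
At a point of this set, $|F|\leq R^{-2\beta-2}$ therefore implies
$$|F'|\leq3R^{-\beta-2}\leq(R')^{-2\beta-2}.$$
By induction, $|F_*|\leq R_*^{-2\beta-2}<1/R_*$ at every zero of $p$ in $\{|\lambda|\leq R_*\}\times\mathbb P_{3y}$. No such zero can have $|\lambda|=R_*$.

Using the shifts and \eqref{ec:final}, we conclude that for every real $Y$ there is a circle $|\lambda-iY|=R_Y$, with $Q_0\leq R_Y<Q_0^\kappa$, that contains no root of $p(\cdot,z)$ for any $z\in\mathbb P_{3y}$.

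Take $Q_0$ also larger than the bound in part (a). Suppose that $p(\lambda_1,z_*)=0$ with $z_*\in\mathbb P_{3y}$ and $\re\lambda_1\geq Q_0^\kappa$. Choose a continuous root $\lambda(t)$ of $p(\cdot,tz_*)$, $0\leq t\leq1$, with $\lambda(1)=\lambda_1$. By part (a), there is $t_0$ with $0\leq\re\lambda(t_0)<Q_0$. For $Y=\operatorname{Im}\lambda(t_0)$, this root lies inside the circle $|\lambda-iY|=R_Y$ at $t_0$ and outside it at $t=1$. This is impossible, so part (b) holds with the constant $Q_0^\kappa$. \hfill$\blacksquare$

\end{document}
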